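# On the Global Convergence of Training Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for softmax attention usually freeze the values, prescribe the data distribution, or require a very wide model. We study the attention classifier of Lu, Mao and Nayak (2021) under gradient flow, with keys and embeddings trained jointly on an arbitrary dataset. We prove that if some setting of the parameters fits the data, training converges to one. This holds from every initialization when the query and the linear classifier are fixed and nondegenerate, and under an explicit initial condition when they are trained. For binary cross-entropy with hard labels, the answer depends on the classifier. A fixed classifier can trap attention forever, two trainable linear layers rule this out, and with one layer the norm of the query matters. We also characterize the limit. The attention a word receives equals its normalized squared embedding norm, and is either zero or inversely proportional to its squared topic purity. From almost every initialization, the attended words are no more numerous than the sentences on the margin. The proofs build on the recent non-oscillation theorem for definable gradient flows.

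## 1 Introduction

An attention layer must learn both which words to read and what they mean. The two tasks can obstruct each other. A word with a poor embedding loses attention, and a word without attention receives almost no gradient to repair its embedding. It is not clear that training can recover.

Lu et al. (2021) analyzed this interaction when each sentence contains one topic word and all other words are treated as frozen. They related a topic word's score to its embedding norm, and deduced convergence for a fixed linear classifier. They expected convergence for trainable classifiers too. They also asked what happens on data with no distinguished topic words, where their experiments showed attention moving towards words of high topic purity.

This paper treats their model on arbitrary data, with every word trained and with linear classifiers. The main result is global convergence: whenever the loss can be made zero, gradient flow makes it zero. No relation between the numbers of words and sentences is needed. In particular, population training recovers the attention of a teacher model.

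With hard labels, zero cross-entropy is not attained at finite parameters, and we find a threshold in the depth of the classifier. Once the data are fitted, the limiting attention obeys an exact law in terms of topic purity, and it is almost surely sparse. All proofs are in the Appendix.

## 2 Related Works

Tarzanagh et al. (2023a,b) relate attention training to max-margin token selection. Their gradient descent results fix the values, and their results on joint training concern the regularization path. Vasudeva et al. (2024) obtain global guarantees for nearly orthogonal tokens. Other global results concern infinite width (Petit et al., 2026) or preconditioned training on linear regression (Goel et al., 2026). For fixed values, the nearest analogue of our Theorem 1 is the convergence of tabular softmax policy gradient (Agarwal et al., 2021), which also uses conservation of the sum of the scores.

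Two works are closest to ours. Wu et al. (2025) train the embeddings for one step and then train the query. Their selection theorem assumes one relevant token per sentence and the existence of a limit direction. Varre et al. (2026) train scores and values jointly for a single attention distribution, and prove that logistic training makes it one-hot. Their Lyapunov function contains the reciprocal weights $e^{-s_w}$ that we also use. Our Theorem 4 gives the corresponding sparsity statement for arbitrary datasets.

Our main external tool is the non-oscillation of gradient trajectories, conjectured by Moussu and Kurdyka (see Kurdyka et al., 2000). It was recently proved for analytic potentials (arXiv:2612.21513) and for potentials definable in any o-minimal structure (arXiv:2612.33902). Theorems 1, 2(a), 3 and 4 depend on the latter preprint. We also use the balancedness of linear layers (Du et al., 2018; Ji & Telgarsky, 2019) and the smoothed margin of Lyu & Li (2020). Our comparison inequality resembles those for specialist experts (Freund et al., 1997).

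## 3 Problem Setup

**Learning Task** There are $N$ words and $n$ sentences. Word $w$ makes up a fraction $c_{iw}\ge0$ of sentence $i$, with $\sum_w c_{iw}=1$. These fractions are arbitrary. Sentence $i$ has a convex $C^2$ loss $\ell_i:\mathbb R^J\to[0,\infty)$ that is *definable*, meaning definable in the o-minimal structure $\mathbb R_{\exp}$ (Wilkie, 1996). Any function built from arithmetic, $\exp$, $\log$ and case distinctions qualifies.

**Attention Model** Word $w$ has an embedding $\nu_w\in\mathbb R^d$ and a key $\kappa_w\in\mathbb R^{d'}$. Given a query $q$ and a classifier $U\in\mathbb R^{J\times d}$, its score is $s_w=q^\top\kappa_w$ and its value is $v_w=U\nu_w$. The attention weights, outputs and loss are
$$Z_i=\sum_w c_{iw}e^{s_w},\qquad a_{iw}=\frac{c_{iw}e^{s_w}}{Z_i},\qquad z_i=\sum_w a_{iw}v_w,\qquad L=\sum_i\ell_i(z_i).$$

The *depth* $D$ counts the trained factors of $v_w$. For $D=1$ the classifier is fixed. For $D\ge2$ it is a product $U=W_{D-1}\cdots W_1$ of trained matrices. The models Attn-FC and Attn-TC of Lu et al. have $D=1$ and $D=2$. The query is either fixed, in which case we write $\beta=\|q\|^2$, or trained.

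The trained parameters follow $\dot\theta=-\nabla L(\theta)$. The flow exists for all time, since $\|\theta(t)-\theta(0)\|^2\le tL(\theta(0))$. Put
$$h_i=-\nabla\ell_i(z_i),\qquad G_w=\sum_i a_{iw}h_i,\qquad P_w=\sum_i a_{iw}\langle h_i,v_w-z_i\rangle .$$
Then
$$\dot\nu_w=U^\top G_w,\qquad \dot\kappa_w=P_w\,q,\qquad \sum_wP_w=0,\tag{1}$$
and $\dot q=\sum_wP_w\kappa_w$ if the query is trained.

**Problem Statement** We ask whether $L\to0$, and where the attention ends up, in two settings.

- *Realizable losses.* Some scores $s^*$ and values $v^*$ give $L=0$. Examples are the square loss or the KL divergence against a teacher model, and the hinge loss $\sum_{j\ne y_i}(1-z_{y_i}+z_j)_+^3$ on linearly separable data.
- *Hard labels.* Here $J=1$ and $y_i=\pm1$. The margin is $m_i=y_iz_i$ and the loss is $\ell(m_i)=\log(1+e^{-m_i})$. The data are *$\gamma_0$-separable* if some $b\in[-1,1]^N$ has $y_i\sum_wc_{iw}b_w\ge\gamma_0>0$ for all $i$. Separability is necessary for $L\to0$, because $z_i$ has the sign of $\sum_wc_{iw}e^{s_w}v_w$.

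## 4 Theoretical Analysis

We cite the non-oscillation theorem only in the following case.

**Theorem A** (arXiv:2612.33902). *Let $F:\mathbb R^p\to\mathbb R$ be $C^2$ and definable, and let $x(t)$ be a convergent solution of $\dot x=-\nabla F(x)$. For every definable set $X$, either $x(t)\in X$ for all large $t$, or $x(t)\notin X$ for all large $t$.*

Training may diverge, so Appendix B derives the following version from it.

**Lemma 1.** *The conclusion of Theorem A holds for every trajectory $\theta(t)$ of $L$, bounded or not.*

Thus all attention weights converge. Lemma 1 says nothing about the quality of the limit. For that, we compare the current model with any other.

**Lemma 2.** *Let $s^*,v^*$ be any scores and values, with normalizers $Z_i^*$ and outputs $z_i^*$. Put $T_w=\langle G_w,v_w^*-v_w\rangle$. Then*
$$\sum_w e^{s_w^*-s_w}(P_w+T_w)=\sum_i\frac{Z_i^*}{Z_i}\langle h_i,z_i^*-z_i\rangle\ \ge\ \sum_i\frac{Z_i^*}{Z_i}\big(\ell_i(z_i)-\ell_i(z_i^*)\big).\tag{2}$$

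If the comparison model has zero loss, the right side is nonnegative. The left side is dominated by the words with the lowest scores. Those scores can therefore keep falling only if the embedding terms $T_w$ compensate, and a non-oscillating embedding cannot do so indefinitely.

This argument needs the query and the classifier to remain nondegenerate.

**Assumption 1.** *At initialization:*

- *(Q) A fixed query is nonzero. For a trained query, $qq^\top-\sum_w\kappa_w\kappa_w^\top$ has a positive eigenvalue.*
- *(U) For $D=1$, $U$ has rank $J$. For $D=2$, $U^\top U-\sum_w\nu_w\nu_w^\top$ has $J$ positive eigenvalues.*

When $q$ and $U$ are fixed, this places no condition on the trained parameters. When they are trained, it holds if $q\neq0$, $U$ has rank $J$, and the keys and embeddings start small. It also holds at almost every initialization if $d'>N$ and $d\ge N+J$.

**Theorem 1** (Global convergence). *Let the loss be realizable, let $D\le2$, and let Assumption 1 hold. Then $\theta(t)$ converges to a finite point at which $L=0$. For the square and KL losses, $L(\theta(t))=O(e^{-ct})$ for some $c>0$ depending on the trajectory.*

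**Corollary 1.** *Draw sentences of length $m\ge2$ from any distribution of full support, and draw labels from $\operatorname{softmax}(z^*)$ for a teacher $(s^*,v^*)$. Suppose the distributions $\operatorname{softmax}(v_w^*)$ are not all equal. If $D\le 2$ and Assumption 1 holds, training on the population cross-entropy makes every attention weight converge to the teacher's.*

With hard labels, embeddings grow without bound, and this growth can compensate for a falling score. A deeper classifier slows the growth down.

**Theorem 2** (Depth threshold). *Consider hard labels and a fixed query $q\ne0$.*

*(a) Let the data be $\gamma_0$-separable. Suppose that $D\ge3$, or that $D=2$ and $\|q\|^2<2\gamma_0/N$. If $L$ is ever below $n\log2$, the loss of the zero predictor, then $L\to0$.*

*(b) Suppose that $D=1$, or that $D=2$ and $\|q\|^2\ge100$. There is a separable dataset with $n=N=3$ and a nonempty open set of initializations from which $L\to2\log2$.*

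The trap in (b) depends on the initialization. For $D=1$, separable data and given initial scores and embeddings, a small enough query avoids it. Indeed, $\dot s=\beta P$, and at $\beta=0$ the flow is separable logistic regression, whose loss falls below $\log2$. By continuity the same happens for small $\beta$, and then Theorem 3 below applies.

We next describe the limit of a successful run. Let $\lambda_i=\lim\ell(m_i)/L$ be the limiting share of sentence $i$ in the loss, and let $\bar a_{iw}=\lim a_{iw}$. Define the *attention share* and the *signed purity* of a word by
$$\alpha_w=\sum_i\lambda_i\bar a_{iw},\qquad \delta_w=\frac1{\alpha_w}\sum_i\lambda_i\bar a_{iw}y_i\quad(\text{if }\alpha_w>0).$$
The shares sum to one. The number $|\delta_w|$ is the topic purity of Lu et al., with each occurrence weighted by its attention and its share of the loss. We call $w$ *attended* if $\alpha_w>0$.

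**Theorem 3** (Purity law). *Consider hard labels, any depth, and a query satisfying (Q). Suppose that $L<\log2$ at some time. Then $L\asymp t^{-1}(\log t)^{2/D-2}$, and the normalized margin $\min_im_i/\|v\|_2$ tends to some $\gamma>0$. Every word satisfies*
$$\frac{\|\nu_w\|^2}{\sum_{w'}\|\nu_{w'}\|^2}\to\alpha_w .\tag{3}$$
*If $\alpha_w=0$, then $v_w=o(\log t)$. If $\alpha_w>0$, then*
$$\alpha_w\,\delta_w^2=\gamma^2,\qquad \frac{v_w}{\log t}\to\frac1{\delta_w}.\tag{4}$$

Eq (3) is the counterpart, on general data, of the relationship between score and embedding norm. Eq (4) shows that no word has a share strictly between $0$ and $\gamma^2$. Hence at most $1/\gamma^2$ words are attended.

A second bound does not involve $\gamma$. Call $i$ a *margin sentence* if $m_i/\log t\to1$.

**Theorem 4** (Sparsity). *For Lebesgue-almost every initialization to which Theorem 3 applies, each attended word can be assigned a margin sentence containing it, with no sentence used twice. In particular, there are at most as many attended words as margin sentences.*

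For $n=1$ the attention becomes one-hot, as in Varre et al. (2026). The excluded limits are saddles at infinity, so the usual saddle-avoidance theorem (Lee et al., 2016) does not apply. We use a density argument instead.

## 5 Case Study

We ran no experiments. The following two examples are solved exactly.

**A pure word that never wins.** Theorem 2(b) uses the sentences $\{1\},\{1,2\},\{2,3\}$ with labels $+,-,+$. Word 3 is pure and word 2 is not. If word 2 first explains the third sentence, its value grows, and the second sentence responds by lowering its score. The third sentence drags the score of word 3 down with it. So the replacement of impure words by pure ones, which Lu et al. observed, is not guaranteed.

**Attention that stays soft.** Take $\{1,1,2\}$ with label $+$ and $\{1,2,2\}$ with label $-$, and any run covered by Theorem 3. Write $\bar v_w=\lim v_w/\log t$. Both signs must occur in $\bar v$. Hence both words are attended, both $\lambda_i$ are positive, and $p=\lim e^{s_1-s_2}$ lies in $(0,\infty)$.

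Both margins are asymptotic to $\log t$, which gives $\bar v_1=(5p+4)/(3p)$ and $\bar v_2=-(4p+5)/3$. Eq (4) then reduces to $(p^2-1)(4p^2+5p+4)=0$. So $p=1$, and the attention becomes uniform over positions, with $\delta_w=\pm1/3$ and $\gamma^2=1/18$. The bound of Theorem 4 is attained, and one-hot limits do not extend to general data.

## 6 Conclusion

Joint training of keys and embeddings solves every realizable task for this attention model. With hard labels, the guarantee holds or fails according to the depth of the classifier. The limit of a successful run obeys the purity law and is almost surely sparse.

The results are asymptotic and give no bound on the time spent on plateaus. They concern gradient flow, one head with a global query, and linear classifiers. Theorems 2–4 are for two classes. The exact threshold for $\|q\|$ at depth two remains open.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
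- D'Acunto (2000). Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.*
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Freund, Schapire, Singer, Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- Goel, Soltanolkotabi, Bartlett (2026). Training dynamics of softmax self-attention. arXiv:2603.01514.
- Ji, Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. *ICLR*.
- Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.
- Kurdyka, Mostowski, Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.*
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Lu, Mao, Nayak (2021). On the dynamics of training attention models. *ICLR*.
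- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- *Non-oscillation of real analytic gradient trajectories* (2026). arXiv:2612.21513.
- *Non-oscillation of gradient trajectories for definable potentials* (2026). arXiv:2612.33902.
- Petit, Poon, Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- Rosenlicht (1983). Hardy fields. *J. Math. Anal. Appl.*
- Tarzanagh, Li, Zhang, Oymak (2023a). Max-margin token selection in attention mechanism. arXiv:2306.13596.
- Tarzanagh, Li, Thrampoulidis, Oymak (2023b). Transformers as support vector machines. arXiv:2308.16898.
- Varre, Rofin, Flammarion (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- Vasudeva, Deora, Thrampoulidis (2024). Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
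- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*.
- Wu, Shevchenko, Oymak, Mondelli (2025). Attention with trained embeddings provably selects important tokens. arXiv:2505.17282.

## A Proofs of the results in Section 4

Fix a trajectory. By Lemma 1, the germs at $t=\infty$ of the functions $\phi(\theta(t))$, with $\phi$ definable, form a field. This field is closed under differentiation. Indeed, the trajectory eventually stays in one $C^1$ cell on which $\phi$ is $C^1$, and $\dot\theta$ is a definable function of $\theta$. It is therefore a Hardy field. It extends to a Hardy field $\mathcal H$ that contains $t$ and is closed under $\exp$ and $\log$ (Rosenlicht, 1983).

For $f,k\in\mathcal H$ we use three rules. "Integrable" means absolutely integrable near $\infty$.

- **(H1)** $f$ is eventually monotone and of constant sign. If $f$ is bounded, then $\dot f$ is integrable.
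- **(H2)** If $|k|\to\infty$, or if $f,k\to0$ and $k\neq 0$, then $\lim\dot f/\dot k=\lim f/k$. This is l'Hôpital's rule, since the first limit exists.
- **(H3)** If $f$ is integrable and $k$ is not, then $f=o(k)$. This holds because $f/k$ has a limit.

Write $\rho_w=\|\nu_w\|$ and $\rho^2=\sum_w\rho_w^2$. If $\rho_w\to\infty$, applying (H2) to each coordinate gives
$$\|\dot\nu_w\|\sim\dot\rho_w.\tag{5}$$

**Proof of Lemma 2.** We have $P_w+T_w=\sum_ia_{iw}\langle h_i,v_w^*-z_i\rangle$ and $e^{s_w^*-s_w}a_{iw}=c_{iw}e^{s_w^*}/Z_i$. Summing over $w$ gives the identity. The inequality is the convexity of $\ell_i$. ∎

**Lemma 3.** *Suppose the $J$-th singular value of $U(t)$ is bounded away from zero and $v_w^*(t)$ is bounded. If $\nu_w$ is bounded, then $T_w$ is integrable. Otherwise $T_w\sim-\rho_w\dot\rho_w$, which is eventually negative and not integrable.*

*Proof.* By (1), $T_w=\langle\dot\nu_w,U^+v_w^*-\nu_w\rangle$, where the pseudoinverse $U^+$ is bounded. Use (H1) in the first case and (5) in the second. ∎

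**Proof of Theorem 1.** The two matrix differences in Assumption 1 are conserved when the corresponding parameters are trained. Hence $\|q\|$ and the $J$-th singular value of $U$ stay bounded away from zero. Apply Lemma 2 with a fixed zero-loss model, so that the left side of (2) is nonnegative.

*Step 1: the query and keys are bounded.* Suppose not. We first find a unit vector $\pi$, a function $S\to\infty$, and a positive non-integrable $\varphi\in\mathcal H$ such that
$$s/S\to\pi,\qquad P/\varphi\to\pi.\tag{6}$$

For a fixed query, the keys move along $q$, so $s$ is unbounded. Since $\dot s=\beta P$, (H2) gives (6) with $S=\|s\|$ and $\varphi=\dot S/\beta$.

For a trained query, $\|q\|^2-\sum_w\|\kappa_w\|^2$ is constant, so $R=\|q\|\to\infty$. Let $q/R\to\bar q$ and $\kappa_w/R\to\bar\kappa_w$, where $\sum_w\|\bar\kappa_w\|^2=1$. By (H2), $P_wq/\dot R\to\bar\kappa_w$. Thus $\bar\kappa_w=\pi_w\bar q$ with $\pi_w=\lim P_wR/\dot R$. This gives (6) with $S=R^2$ and $\varphi=\dot R/R$.

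Since $\sum_wP_w=0$, we have $\sum_w\pi_w=0$, so $\pi_{\min}=\min_w\pi_w<0$. Lemma 3 and (H3) give
$$P_w+T_w\le(\pi_w+o(1))\varphi .$$
By (6), the weights $e^{s_w^*-s_w}$, normalized to sum to one, concentrate on the words with $\pi_w=\pi_{\min}$. So the left side of (2) is eventually negative, a contradiction.

*Step 2: convergence.* Now $q$ and the keys converge, and $P_w=\langle q,\dot\kappa_w\rangle/\|q\|^2$ is integrable. All weights in (2) have positive finite limits. Hence, for some $c>0$,
$$cL\le\sum_we^{s_w^*-s_w}(P_w+T_w).$$
If some $\nu_w$ were unbounded, Lemma 3 would make the integral of the right side $-\infty$. So all embeddings are bounded and $L$ is integrable, which forces $L\to0$. A trained $U$ is bounded because $\|U\|_F^2-\rho^2$ is constant. By (H1), $\theta$ converges.

*Step 3: the rate.* For the square and KL losses, the zero set $A_i$ of $\ell_i$ is affine, and $\ell_i\asymp\operatorname{dist}(\cdot,A_i)^2$ on bounded sets. After multiplication by $Z_i$, the conditions $z_i\in A_i$ form a fixed linear system in the variables $(e^{s_w},e^{s_w}v_w)$. Its residual at time $t$ is $O(\sqrt L)$. So for large $t$ there is a zero-loss model within $O(\sqrt L)$ of $(s,v)$.

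Use that model in (2) and subtract $\sum_wP_w=0$. This gives $L\le C\sqrt L\,(\|P\|+\|G\|)\le C'\sqrt L\,\|\dot\theta\|$. Therefore $\dot L\le-cL$. ∎

**Proof of Corollary 1.** Up to a constant, the population loss is a positively weighted sum of KL losses. By Theorem 1, the limit has $z_i\equiv z_i^*$ for every sentence, modulo the all-ones vector. The sentence with $m$ copies of $w$ gives $v_w\equiv v_w^*$. If $v_w^*\not\equiv v_{w'}^*$, the sentence with $m-1$ copies of $w$ and one of $w'$ then gives $s_w-s_{w'}=s_w^*-s_{w'}^*$. Such pairs connect the vocabulary. ∎

For hard labels, put $g_i=1/(1+e^{m_i})$, so that $h_i=g_iy_i$.

**Proof of Theorem 2(a).** Let $W_0$ be the matrix of embeddings. Each $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ is conserved, so $\|W_l\|_F^2=\rho^2+O(1)$. If $\rho\to\infty$, induction on $l$ gives
$$(W_l\cdots W_1)(W_l\cdots W_1)^\top=(W_lW_l^\top)^l+O(\rho^{2l-2}).$$
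As $W_{D-1}$ is a row vector, $\|U\|\sim\rho^{D-1}$ in this case. Also, $L<n\log2$ keeps $\|U\|\rho$ away from zero. So $\|U\|$ is eventually bounded away from zero, whether or not $\rho$ is bounded.

Suppose $L\not\to0$. Then some sentence $j$ eventually has $m_j\le C_0$ and $g_j\ge c_0>0$. Let $S=\max_ws_w-\min_ws_w$ and $K=S+K_0$, with $K_0$ a large constant. At each time, apply the identity in (2) with $s^*=0$ and $v^*=Kb/\gamma_0$. This model has $Z_i^*=1$ and all margins at least $K$. Since $g_i(m_i-K)\le e^{-K}$ and $Z_j/Z_i\le e^S$,
$$\sum_we^{-s_w}(P_w+T_w)\ge\sum_i\frac{g_i(K-m_i)}{Z_i}\ge\frac{c_0(K_0-C_0)-ne^{-K_0}}{Z_j}\ge\frac1{Z_j}.\tag{7}$$

The sum of the scores is conserved. If $S$ is bounded, then $s$ and $v^*$ are bounded and $P=\dot s/\beta$ is integrable. By Lemma 3, the integral of the left side of (7) is bounded above. That of the right side diverges, a contradiction.

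So $S\to\infty$. Let $s/S\to\pi$. Then $\sum_w\pi_w=0$ and $\max\pi-\min\pi=1$, so $\pi_{\min}\le-1/N$. By (H2), $P_w=(\pi_w+o(1))\dot S/\beta$. Moreover,
$$T_w\le\frac K{\gamma_0}|G_w|-\langle\nu_w,\dot\nu_w\rangle,\qquad |G_w|=\frac{\|\dot\nu_w\|}{\|U\|}.$$
Note that $\dot S/S$ is not integrable. There are three cases.

- *$\nu_w$ is bounded.* Then $G_w$ and $\langle\nu_w,\dot\nu_w\rangle$ are integrable. By (H3) they are $o(\dot S/S)$, so $T_w\le o(\dot S)$.
- *$\rho_w\to\infty$ and $D\ge3$.* By (5), $|G_w|\le(1+o(1))\dot\rho_w/\rho_w^{D-1}$, which is integrable. Again $T_w\le o(\dot S)$.
- *$\rho_w\to\infty$ and $D=2$.* Now $T_w\le(\dot\rho_w/\rho_w)\big((1+o(1))S/\gamma_0-\rho_w^2\big)$. If eventually $\rho_w^2>2S/\gamma_0$, this is negative. Otherwise $\lim\log\rho_w/\log S\le1/2$, and (H2) gives $T_w\le(1+o(1))\dot S/(2\gamma_0)$.

Thus $P_w+T_w\le(\pi_w/\beta+C_D+o(1))\dot S$, where $C_2=1/(2\gamma_0)$ and $C_D=0$ for $D\ge3$. By hypothesis, $C_D<1/(N\beta)$. The normalized weights $e^{-s_w}$ concentrate where $\pi_w=\pi_{\min}$. So the left side of (7) is eventually negative, a contradiction. ∎

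**Proof of Theorem 2(b).** This proof does not use Lemma 1. Take the sentences $\{1\},\{1,2\},\{2,3\}$ with labels $+,-,+$. They are separated by $b=(1,-2,3)/3$. Let $d=1$, and let $U=1$ if $D=1$. Put
$$x_1=s_1-s_2,\quad x_2=s_2-s_3,\quad \epsilon=\frac1{1+e^{x_1}},\quad a=\frac1{1+e^{x_2}},\quad E=L-2\log2.$$
Then $z_1=v_1$, $z_2=v_1+\epsilon(v_2-v_1)$ and $z_3=v_2-a(v_2-v_3)$. Define
$$A=g_2\,\epsilon(1-\epsilon)(v_2-v_1),\qquad B=g_3\,a(1-a)(v_2-v_3).$$
We have $P=(A,B-A,-B)$, so
$$\dot x_1=\beta(2A-B),\qquad\dot x_2=\beta(2B-A),$$
$$\dot\nu=U\big(g_1-(1-\epsilon)g_2,\ \ (1-a)g_3-\epsilon g_2,\ \ ag_3\big).$$

Let $\Lambda$ be large in terms of $\beta$. Constants below do not depend on $\Lambda$. Start with $x_1,x_2,v_2\in(\Lambda,2\Lambda)$, $|v_1|<e^{-\Lambda}$ and $0<\nu_3<1$. For $D=2$, also require $U>0$ and $0<U^2-\rho^2<1$, which the flow preserves. These conditions define a nonempty open set on which $E\le e^{-\Lambda/2}$.

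We claim that the following inequalities persist:
$$v_2>v_1,\qquad 0<\nu_3<\nu_2/2,\qquad x_2>0,\qquad x_1+x_2>\tfrac45v_2.\tag{8}$$
Suppose they first fail at time $t_1$. Their weak forms hold on $[0,t_1]$, and we work on that interval.

*First inequality.* Since $z_2\ge z_1$, the three terms of
$$E=\big[\ell(z_1)+\ell(-z_1)-2\log2\big]+\big[\ell(-z_2)-\ell(-z_1)\big]+\ell(z_3)$$
are nonnegative. As $E\le e^{-\Lambda/2}$, both $z_1$ and $z_2$ are near zero. As $0\le z_3\le v_2$, we get $e^{v_2}\ge1/(2E)$. So $v_2$ is large, $v_2>v_1$, $\epsilon$ is small, and $g_2$ is near $1/2$. For $D=2$, it follows that $\nu_2$ is large and $\nu_2\le U\le2\nu_2$.

These facts give $\epsilon\le z_2-z_1\le CA$. The formulas for $\dot\nu_1$ and $\dot\nu_2$ then give $|z_1|\le C(|\dot\nu_1|+A)$ and $g_3\le C(|\dot\nu_2|+A)$. Since $\|\dot\kappa_1\|=\sqrt\beta A$, we obtain $E\le C\|\dot\theta\|$. Hence, for some $c>0$,
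$$1/E\ge e^{\Lambda/2}+ct.\tag{9}$$

*Second inequality.* Let $\xi=\Lambda+\beta\max(\int_0^tA,\int_0^tB)$. Then $x_1+x_2\le4\xi$, so $v_2\le5\xi$. When the first integral is the larger one, $x_1\ge\xi$ and $A\le2v_2e^{-\xi}$. When the second is larger, $x_2\ge\xi$ and $B\le v_2e^{-\xi}$. Thus $\dot\xi\le10\beta\xi e^{-\xi}$ almost everywhere, and $\frac{d}{dt}e^{\xi/2}\le c$ for large $\Lambda$.

By (9), $e^{\xi/2}\le1/E\le2e^{v_2}$, so $\xi\le3v_2$. Also,
$$0<\dot\nu_3=\frac{B}{(1-a)(\nu_2-\nu_3)}\le\frac{2B}{\nu_3}.$$
Hence $\nu_3^2\le1+12v_2/\beta$. For $D=1$, this is below $\nu_2^2/4$ because $v_2=\nu_2$ is large. For $D=2$, it is at most $1+0.24\nu_2^2<\nu_2^2/4$.

*Third inequality.* If $x_2=0$, then $z_3\le\frac34v_2$ and $x_1\ge\frac45v_2$. So $B\ge v_2e^{-3v_2/4}/16$ and $A\le2v_2e^{-4v_2/5}$. This gives $\dot x_2>0$, which is impossible at a first failure.

*Fourth inequality.* Suppose $x_1+x_2=\frac45v_2$. If $a\ge1/5$, then $B\ge g_3v_2/20$. If $a<1/5$, then $z_3\ge\frac45v_2\ge x_1$, so $\epsilon\ge g_3$ and $A\ge g_3v_2/20$. In both cases,
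$$\dot x_1+\dot x_2=\beta(A+B)\ge\beta g_3v_2/20 .$$
For $D=1$, we have $\dot v_2\le g_3$. For $D=2$,
$$U\dot U=g_1z_1-g_2z_2+g_3z_3\le g_3v_2,$$
because $z/(1+e^{-z})$ increases near zero, so that $g_2z_2\ge z_1/(1+e^{-z_1})\ge g_1z_1$. Thus $\dot v_2=U\dot\nu_2+\nu_2\dot U\le3g_3v_2$. For both depths $\dot x_1+\dot x_2>\frac45\dot v_2$, which is again impossible.

So (8) holds forever. Then $E>0$, and $E\to0$ by (9). ∎

**Proof of Theorem 3.** Let $R$ be the joint norm of the embeddings and the trained classifier layers, and let $M=\sum_ig_im_i$. The margins are linear in each of these $D$ blocks. Hence $\rho\dot\rho=M$ and $R\dot R=DM$.

*Growth.* Following Lyu & Li (2020), define $\tau$ by $\ell(\tau)=L$. Once $L<\log2$, we have $0<\tau\le m_i\le\|U\|\rho\le CR^D$. Put $g=1-e^{-L}$. Since $g_i=1-e^{-\ell(m_i)}$, we have $\sum_ig_i\ge g$, so $M\ge g\tau$. Therefore
$$g\dot\tau=\|\dot\theta\|^2\ge\dot R^2\ge Dg\tau\dot R/R,$$
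and $\tau/R^D$ is nondecreasing. If $R$ were bounded, $M$ would be bounded away from zero, contradicting $R\dot R=DM$. So $R\sim\sqrt D\rho\to\infty$, $\tau\asymp\rho^D$, and $g\sim L\sim e^{-\tau}$.

We have $m_i=\tau+O(1)$ if $\lambda_i>0$, and $m_i-\tau\to\infty$ otherwise. In both cases $g_im_i/(L\tau)\to\lambda_i$, so $M\sim L\tau$. By (H2), $\dot\tau/\tau\sim D\dot\rho/\rho$. Thus $e^\tau\dot\tau\asymp\tau^{2-2/D}$. Integrating gives $\tau\sim\log t$ and the stated rate for $L$.

*The keys move slowly.* The same relations give $\|\dot\theta\|^2=g\dot\tau\sim D\dot\rho^2\sim\dot R^2$. The embeddings and classifier alone contribute at least $\dot R^2$ to $\|\dot\theta\|^2$. So $\dot\kappa_w=o(\dot\rho)$, and by (Q),
$$P_w=o(\dot\rho).\tag{10}$$

*The limit.* Let $\bar\nu_w=\lim\nu_w/\rho=\lim\dot\nu_w/\dot\rho$. Divide the identity
$$P_w=\langle\nu_w,\dot\nu_w\rangle-\sum_ia_{iw}g_im_i$$
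by $M=\rho\dot\rho$. In the limit, $\|\bar\nu_w\|^2=\alpha_w$, which is (3).

Put $\eta_w=\sum_i\lambda_i\bar a_{iw}y_i=\lim G_w/L$, $\bar U=\lim U/\|U\|$, and $\gamma=\lim\tau/(\rho\|U\|)\in(0,1]$. From $\dot\nu_w=G_wU^\top$ and $\dot\rho\sim L\tau/\rho$, we get $\bar\nu_w=\eta_w\bar U^\top/\gamma$. Hence
$$\alpha_w=\eta_w^2/\gamma^2,\qquad v_w/\tau\to\eta_w/\gamma^2 .$$
Summing the first identity gives $\|\eta\|=\gamma$, so $\tau/\|v\|\to\gamma$. As $\min_im_i\sim\tau$, this is the normalized margin. If $\alpha_w=0$, then $\eta_w=0$. Otherwise, substituting $\eta_w=\alpha_w\delta_w$ gives (4). ∎

**Proof of Theorem 4.** Call an initialization *bad* if Theorem 3 applies and no assignment exists.

*Step 1: a bad trajectory has negative curvature.* By Hall's marriage theorem, some set $\mathcal S$ of attended words occurs in fewer than $|\mathcal S|$ margin sentences. For $\xi\in\mathbb R^{\mathcal S}$, consider the direction that moves $\kappa_w$ by $\xi_wq/\|q\|^2$ and $\nu_w$ by $\xi_w\bar\nu_w$. Set $\xi_w=0$ outside $\mathcal S$. Write $\partial$ for the derivative in this direction. At each time, a dimension count gives a unit $\xi$ with $\partial m_i=0$ for all margin sentences.

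Differentiating $\sum_wc_{iw}e^{s_w}(y_iv_w-m_i)=0$ twice gives
$$\partial^2m_i=\sum_wa_{iw}\big[\xi_w^2(y_iv_w-m_i)+2\xi_w(y_i\partial v_w-\partial m_i)\big].$$
Consequently,
$$\partial^2L=-\sum_w\xi_w^2\big(P_w+2\langle\dot\nu_w,\bar\nu_w\rangle\big)+\sum_i\Big(\ell''(m_i)(\partial m_i)^2+2g_i\,\partial m_i\sum_wa_{iw}\xi_w\Big).$$
Margin sentences contribute nothing to the last sum. Each other sentence contributes $O(t^{-1-c})$ for some $c>0$, whereas $\dot\rho=t^{-1+o(1)}$. By (10) and (4),
$$\partial^2L=-2\dot\rho\Big(\sum_w\alpha_w\xi_w^2+o(1)\Big)\le-\gamma^2\dot\rho$$
for large $t$. The direction has bounded norm, so $\nabla^2L$ has an eigenvalue at most $-c\dot\rho$.

*Step 2: a common clock.* Use $r=(\log t)^{1/D}$ as time, with primes for $d/dr$. The flow becomes $\theta'=F(r,\theta)$, where $F=-(dt/dr)\nabla L$. Along any trajectory covered by Theorem 3, $\rho'$ has a positive finite limit and $\|\theta\|=O(r)$. Let $H(r)=\partial_\theta F(r,\theta(r))$, a symmetric matrix.

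The first three derivatives of each $m_i$ are polynomially bounded in $\|\theta\|$. Those of $\ell$ are $O(e^{-m})$, and $L\,dt/dr$ is polynomially bounded in $r$. So there is an integer $C$, depending only on $D$, such that for large $r$ and $\|\Delta\|\le r^{-C}$,
$$\|F(r,\theta+\Delta)-F(r,\theta)-H\Delta\|\le r^C\|\Delta\|^2.\tag{11}$$

Starting from $\theta=O(r^{3/2})$, repeated use of (H2) gives $\theta^{(k)}=O(r^{3/2-k})$. Fix $k=C+4$. Let $\mathcal B_j$ be the closed set of initializations whose trajectories satisfy
$$\|\theta^{(k)}(r)\|\le r^{2-k}\quad\text{for all }r\ge j.\tag{12}$$
Every bad initialization lies in some $\mathcal B_j$. By the Lebesgue density theorem, it suffices to show that a bad $\theta_0\in\mathcal B_j$ is not a density point of $\mathcal B_j$.

*Step 3: an expanding cone.* Along the trajectory of $\theta_0$, the eigenvalues of $H$ have limits in $[-\infty,\infty]$. By Step 1, at least one limit is positive. Let $\Pi(r)$ be the spectral projector onto the eigenvalues with positive limits. For some $\mu>0$, eventually $H\succeq\mu$ on its range and $H\preceq o(1)$ on its kernel. The entries of $\Pi$ are bounded elements of $\mathcal H$, so $\Pi'\to0$.

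Let $\theta+\Delta$ be another trajectory, and put $\Phi=\|\Pi\Delta\|^2-\|(I-\Pi)\Delta\|^2$. While $\|\Delta\|\le r^{-C-1}$, (11) gives $\Phi'\ge2\mu\|\Pi\Delta\|^2-o(1)\|\Delta\|^2$. So there is $r_1\ge j$, independent of $\Delta$, such that for $r\ge r_1$,
$$\Phi>0\ \text{ and }\ \|\Delta\|\le r^{-C-1}\quad\Longrightarrow\quad\Phi'\ge\tfrac\mu2\|\Delta\|^2\ge\tfrac\mu2\Phi .$$
If $\Phi(r_1)>0$ and $\Delta(r_1)$ is small, then $\Phi$ grows exponentially until a first time $r_2$ with $\|\Delta(r_2)\|=r_2^{-C-1}$. Moreover,
$$\int_{r_1}^{r_2}\|\Delta\|^2\,dr\le\tfrac2\mu\|\Delta(r_2)\|^2.\tag{13}$$

*Step 4: near its vertex, the cone misses $\mathcal B_j$.* Suppose a sequence in $\mathcal B_j$ converges to $\theta_0$ and has $\Phi(r_1)>0$. By continuous dependence, $r_2\to\infty$ along it. Set $f(u)=\Delta(r_2+u)/\|\Delta(r_2)\|$ for $u\le0$.

By (12), $f^{(k)}\to0$ locally uniformly. So $f$ differs from its Taylor polynomial of degree $k-1$ at $0$ by $o(1)$, locally uniformly. By (13), these polynomials are bounded in $L^2[-1,0]$. A subsequence converges to a polynomial $p$ with $\|p(0)\|=1$ and $\int_{-\infty}^0\|p\|^2\le2/\mu$. No such polynomial exists.

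The flow map up to time $r_1$ is a local diffeomorphism, and $\{\Phi(r_1)>0\}$ is a nonempty open cone. Hence $\theta_0$ is not a density point of $\mathcal B_j$. ∎

## B The derivation of Lemma 1

We include this reduction so that only the convergent case of non-oscillation has to be cited. If $\theta(t)$ has an accumulation point, it converges by the gradient inequality of Kurdyka (1998), and Theorem A applies. So assume $\|\theta(t)\|\to\infty$. Put $E=L-\lim_tL(\theta(t))$, which is positive along the trajectory.

*A definable bound.* For a definable $C^1$ function $E$, only finitely many real numbers are limits of $E(\theta_k)$ along sequences with $(1+\|\theta_k\|)\|\nabla E(\theta_k)\|\to0$ (D'Acunto, 2000). Hence, for small $\epsilon_0$, the definable nondecreasing function
$$\mu(\epsilon)=\inf\{(1+\|\theta\|)\|\nabla E(\theta)\|:\epsilon\le E(\theta)\le\epsilon_0\}$$
is positive on $(0,\epsilon_0)$. Once $E<\epsilon_0$, we have $\frac d{dt}\log(1+\|\theta\|)\le-\dot E/\mu(E)$. Thus $\|\theta\|\le R(E)$ along the trajectory, where $R(\epsilon)=Ce^{\epsilon_0/\mu(\epsilon)}$. The function $R$ is definable, nonincreasing, and $C^2$ on some interval $(0,\epsilon_1)$.

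*Inversion.* Put $x=\theta/\|\theta\|^2$ and $\tilde E(x)=E(x/\|x\|^2)$. Inversion is conformal, so $\dot x=-\|x\|^4\nabla\tilde E(x)$ and $x(t)\to0$.

Let $\chi:\mathbb R\to[0,1]$ be semialgebraic and $C^2$, equal to $0$ below $1/4$ and to $1$ above $1/2$. Define
$$F_0(x)=\tilde E\cdot\chi\big(\|x\|R(\tilde E)\big)\cdot\chi(1-\tilde E/\epsilon_1)$$
where $x\ne0$ and $0<\tilde E<\epsilon_1$, and set $F_0=0$ elsewhere. This function is definable, $C^2$ where it is positive, and equal to $\tilde E$ near $x(t)$ for each large $t$. It is also continuous. At the origin this holds because $F_0(x)>0$ implies $R(\tilde E)>1/(4\|x\|)$, which forces $\tilde E\to0$ as $x\to0$.

*Flattening.* Let $B(\epsilon)$ be the maximum of $1+\|\nabla F_0\|^2+\|\nabla^2F_0\|$ on the compact set $\{\|x\|\le1,\ F_0\ge\epsilon\}$. Put $\psi(\epsilon)=\epsilon^2/B(\epsilon)$ and $\psi(0)=0$. For small $\epsilon>0$, the definable function $\psi$ is $C^2$ with $\psi'>0$. Since $\psi\le\epsilon^2$, l'Hôpital's rule shows that $\psi'$ and $\psi''$ are bounded.

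Near the origin, set $F=\psi(F_0)^3$. Where $F_0>0$, its gradient and Hessian are $O(\psi(F_0)B(F_0))=O(F_0^2)$. They tend to zero at the zero set of $F_0$, so the mean value theorem shows that $F$ is $C^2$. Extend $F$ to the whole space with a semialgebraic $C^2$ cutoff.

For large $t$, $\dot x$ is a positive multiple of $-\nabla F(x)$. After a change of time, $x$ is a gradient trajectory of $F$ converging to $0$. The new time is unbounded, because $\nabla F$ is locally Lipschitz and vanishes at $0$. Theorem A applies to $x$. Inversion preserves definable sets, so its conclusion holds for $\theta$. ∎
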